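\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{One More Rewind: A Short Proof of Certified Unlearning\\
for Nonconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A certified unlearning algorithm deletes data from a trained model so that the
result is hard to tell apart from a model that never saw those data. Mu and
Klabjan proved that their rewind-to-delete algorithm has this property for
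smooth nonconvex losses, and they bounded its average squared gradient norm. We
give a self-contained proof of their theorem that takes about a page, Gaussian
mechanism included. Retraining is a rewind of full depth, so it is enough to
compare two rewinds whose depths differ by one. These comparisons telescope, and
there is no recursion between trajectories to set up or solve. The same one-step
estimate gives the utility bound after completing a square. The proof allows a
wider range of step sizes than the original, removes the noise term from the
utility bound, and makes its bias term quadratic in the fraction of deleted
data.
\end{abstract}

\section{Introduction}

When the owner of some training data withdraws it, a model fitted to that data
has to be updated. Machine unlearning \cite{cao} asks for an update that is
cheaper than training again. The update is \emph{certified} if its output
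distribution is close to that of retraining, in the sense used in differential
privacy \cite{ginart,guo}. The usual way to obtain a certificate is to bound the
distance between the unlearned and retrained weights and then mask that distance
with Gaussian noise.

For strongly convex losses, both sets of weights can be compared with the unique
minimizer \cite{neel}. Nonconvex losses offer no such reference point. The
rewind-to-delete (R2D) algorithm of Mu and Klabjan \cite{r2d} discards the last
$K$ of the $T$ gradient steps taken in training and redoes them on the retained
data. Their main result \cite[Theorem 3.1]{r2d} gives a noise level that
certifies this procedure, together with a bound on its average squared gradient
norm.

The existing analyses of R2D \cite{r2d,sgd} move forward in time. They follow
the retraining trajectory and measure its distance first from the training
iterates and then from the unlearning iterates. We keep the final time fixed and
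vary the \emph{depth} of the rewind. Depth $T$ is retraining. The outputs at
depths $k$ and $k+1$ are images of two nearby points under one and the same map,
so a Lipschitz estimate compares them, and adding up over $k$ gives the
distance bound. Table~\ref{tab:proofs} and Appendix~\ref{app:comparison} compare
the arguments.

\begin{table}[t]
\centering
\small
\caption{Structure of the available proofs for R2D on nonconvex losses.}
\label{tab:proofs}
\begin{tabular}{p{2.6cm}p{4.1cm}p{4.0cm}p{2.9cm}}
\toprule
\textbf{Analysis} & \textbf{Distance to retraining} &
\textbf{Gradient-norm bound} & \textbf{Gaussian step}\\
\midrule
R2D \cite{r2d} & Two phases, with one recursion for each &
Two descent estimates and a noise expansion & Cited\\[2pt]
Projected SGD-R2D \cite{sgd} & Two phases, with disturbed dynamics and a
coupling & Not part of the theorem & Cited, plus Markov's inequality\\[2pt]
\textbf{This paper} & One telescoping sum & One completed square &
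Proved here\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item We prove the R2D certificate by one telescoping sum over rewind depths.
The retraining trajectory enters only through its endpoint.
\item We derive the utility guarantee from the same one-step estimate, treating
training and unlearning together. This removes a step-size condition and the
term $\sigma^2$. When $m$ of $n$ samples are deleted, it also lowers the bias
from order $m/(n-m)$ to order $(m/n)^2$.
\item We include a proof of the Gaussian mechanism in a few lines, so that the
whole argument rests on elementary calculus and the moment generating function
of a normal variable.
\end{itemize}

\subsection{Related Work}

\textbf{Differential privacy.} The Gaussian mechanism with the constant $1.25$
is Theorem A.1 of Dwork and Roth \cite{dwork}, where it is proved by a tail
estimate. We use instead the moment generating function of the privacy loss, as
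in \cite{bun,mironov}. Our calculation is a cruder form of the conversion of
Canonne, Kamath and Steinke \cite[Lemma 9 and Proposition 12]{cks}, chosen so
that nothing needs to be optimized.

\textbf{Certified unlearning by rewinding.} The closest work after \cite{r2d} is
its sequel \cite{sgd}, which treats stochastic gradients. It views training on
the full data as biased descent on the retained data, and we adopt that view.
For projected SGD it already obtains, in expectation, the distance bound
$\frac{2mG}{Ln}((1+\eta L)^T-(1+\eta L)^K)$, where $L$ is the smoothness
constant, $G$ the gradient bound and $\eta$ the step size. We claim no novelty
for this expression. Earlier, Fraboni et al.\ \cite[Theorem 1]{sifu} bounded the
sensitivity of federated training by a geometrically weighted sum of one-step
discrepancies. Their algorithm also returns to a checkpoint, but it adds the
noise before training resumes.

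\textbf{Perturbed iterations.} Recursions for the distance between two gradient
trajectories are standard in algorithmic stability \cite{hardt}. The alternative
of carrying each local error to the final time and summing is also classical.
Numerical analysts call it Lady Windermere's fan \cite{hairer}, and it has the
form of a hybrid argument in cryptography. Our observation is that for R2D the
members of the fan are the outputs of the algorithm itself at the different
depths. The descent inequality that we use is the standard one for biased
gradients; see Ajalloeian and Stich \cite{stich}.

\section{Algorithm}
\label{sec:algorithm}

We keep the setting of \cite{r2d}. Each sample $z$ has a differentiable loss
$f_z:\R^d\to\R$. The parameter space is all of $\R^d$, since the algorithms
below output Gaussian vectors. For a dataset $\D$ of $n$ samples, put
$f_\D=\frac1n\sum_{z\in\D}f_z$. A deletion request is a subset $Z\subset\D$ of
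size $m<n$. The retained set is $\D'=\D\setminus Z$, and $f_{\D'}$ is the
average of its $n-m$ losses.

\begin{definition}[\cite{dwork,neel}]
Two random vectors $X,Y$ are \emph{$(\epsilon,\delta)$-indistinguishable} when
every measurable set $S$ satisfies
$\Prob[X\in S]\le e^\epsilon\Prob[Y\in S]+\delta$, and the same holds with $X$
and $Y$ exchanged.
\end{definition}

\begin{definition}[\cite{guo,r2d}]
An algorithm $U$ achieves \emph{$(\epsilon,\delta)$ certified unlearning} for a
learning algorithm $A$ when, on every deletion request, its output and $A(\D')$
are $(\epsilon,\delta)$-indistinguishable.
\end{definition}

R2D consists of Algorithms~\ref{alg:learn} and~\ref{alg:unlearn}. Its parameters
are a starting point $\theta_0$, a step size $\eta>0$, integers $T\ge1$ and
$0\le K\le T$, and a noise level $\sigma\ge0$. The reference run $A(\D')$ uses
the same parameters. Only the value of the checkpoint $\theta_{T-K}$ matters to
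us, so it may be stored or recomputed exactly by the proximal method of
\cite{r2d}.

\noindent
\begin{minipage}[t]{0.48\textwidth}
\begin{algorithm}[H]
\caption{$A$: learning \cite{r2d}}\label{alg:learn}
\begin{algorithmic}
\STATE Start from $\theta_0$
\FOR{$t=0,\dots,T-1$}
\STATE $\theta_{t+1}=\theta_t-\eta\nabla f_\D(\theta_t)$
\ENDFOR
\STATE Draw $\xi\sim\mathcal N(0,\sigma^2I_d)$
\RETURN $\theta_T+\xi$
\end{algorithmic}
\end{algorithm}
\end{minipage}\hfill
\begin{minipage}[t]{0.48\textwidth}
\begin{algorithm}[H]
\caption{$U$: unlearning \cite{r2d}}\label{alg:unlearn}
\begin{algorithmic}
\STATE Start from $\theta''_0=\theta_{T-K}$
\FOR{$t=0,\dots,K-1$}
\STATE $\theta''_{t+1}=\theta''_t-\eta\nabla f_{\D'}(\theta''_t)$
\ENDFOR
\STATE Draw a fresh $\xi\sim\mathcal N(0,\sigma^2I_d)$
\RETURN $\tilde\theta''=\theta''_K+\xi$
\end{algorithmic}
\end{algorithm}
\end{minipage}

\section{Analyses}
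\label{sec:analyses}

\textbf{Appendix~\ref{app:proofs} contains the complete proof.} The utility
criterion of \cite{r2d} is
\[
\Gamma=\frac1T\Big(\sum_{t=0}^{T-K-1}\norm{\nabla f_{\D'}(\theta_t)}^2
+\sum_{t=0}^{K-1}\norm{\nabla f_{\D'}(\theta''_t)}^2
+\E\norm{\nabla f_{\D'}(\tilde\theta'')}^2\Big),
\]
where $\E$ averages over the noise in $U$. We write
$c=\sqrt{2\log(1.25/\delta)}$, and we allow every $\delta$ for which $c$ is
real.

\begin{theorem}[Theorem 3.1 of \cite{r2d}, with explicit constants]
\label{thm:main}
Let $0<\epsilon\le1$, $0<\delta\le1.25$ and $L>0$. Assume that every
$\nabla f_z$ is $L$-Lipschitz and has norm at most $G$ everywhere. Put
\[
h(k)=\Big(\Big(1+\frac{\eta Ln}{n-m}\Big)^{T-k}-1\Big)(1+\eta L)^k .
\]
\begin{enumerate}
\item[(i)] The function $h$ is strictly decreasing on $[0,T]$, and $h(T)=0$.
\item[(ii)] The algorithm $U$ achieves $(\epsilon,\delta)$ certified unlearning
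for $A$ with
\begin{equation}\label{eq:sigma}
\sigma=\frac{2mG\,h(K)\,c}{Ln\epsilon}.
\end{equation}
This remains true if $h(K)$ is lowered to $(1+\eta L)^T-(1+\eta L)^K$.
\item[(iii)] Let $\eta\le1/L$, and let $B\ge0$ be any upper bound on
$f_{\D'}(\theta_0)-f_{\D'}(\theta''_K)$. For every $\sigma\ge0$,
\begin{align}
\Gamma&\le\frac{2B/\eta+G^2}{T}+\frac{4G^2m^2}{n^2}\cdot\frac{T-K}{T}
\label{eq:utility}\\
&\le\Big(\frac{2B}{\eta}+4G^2\Big)
\Big(\frac{n}{T(n-m)}+\frac{(T-K-1)m}{T(n-m)}\Big).\label{eq:weak}
\end{align}
\end{enumerate}
\end{theorem}

The original theorem assumes $\eta\le\min\{\frac1L,\frac{n}{2(n-m)L}\}$. It
asserts (i), the certificate at the noise level \eqref{eq:sigma}, and
\begin{equation}\label{eq:original}
\Gamma=O\Big(\sigma^2+\frac{n}{T(n-m)}+\frac{(T-K-1)m}{T(n-m)}\Big).
\end{equation}
Inequality \eqref{eq:weak} is \eqref{eq:original} without the term $\sigma^2$.

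The constant in \eqref{eq:original} needs a comment. The statement in \cite{r2d}
lists only $\eta$, $G$ and $L$ as hidden parameters, but the inequality that
ends its proof also contains the loss decrease
$f_{\D'}(\theta_0)-f_{\D'}(\theta''_K)$. Our $B$ records that same dependence.
For nonnegative losses one can take $B=f_{\D'}(\theta_0)$. Some dependence of
this kind is necessary, as an example in Appendix~\ref{app:limitations} shows.

The proof uses one fact about the deleted data: a training step lands within
$2\eta mG/n$ of the step that the retained data would have produced from the
same point. Rewinding one step further corrects exactly one such error, which
gives (ii). Each uncorrected error weakens the guaranteed decrease of the
retained loss by at most its square divided by $2\eta$, which gives (iii).

\section{Conclusion}

The guarantees of R2D follow from a single one-step estimate, summed over rewind
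depths for privacy and over time for utility. The algorithm is unchanged, and we
refer to \cite{r2d} for its experimental evaluation.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

The only auxiliary result is the Gaussian mechanism \cite{dwork}, which we prove
in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
Let $0<\epsilon\le1$, $0<\delta\le1.25$ and $x,y\in\R^d$. If
$\sigma\ge c\norm{x-y}/\epsilon$, then $X\sim\mathcal N(x,\sigma^2I_d)$ and
$Y\sim\mathcal N(y,\sigma^2I_d)$ are $(\epsilon,\delta)$-indistinguishable.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write
\[
f=f_{\D'},\qquad \Phi(\theta)=\theta-\eta\nabla f(\theta),\qquad
q=1+\eta L,\qquad b=\frac{2mG}{n}.
\]
As an average of sample gradients, $\nabla f$ is $L$-Lipschitz and bounded by
$G$. In particular, $\Phi$ is $q$-Lipschitz. Since
$f_\D-f=\frac1n\sum_{z\in Z}(f_z-f)$, we have
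\begin{equation}\label{eq:step}
\norm{\theta_{t+1}-\Phi(\theta_t)}
=\eta\norm{\nabla f_\D(\theta_t)-\nabla f(\theta_t)}\le\eta b
\qquad(0\le t<T).
\end{equation}

\emph{(i)} Put $r=1+\frac{\eta Ln}{n-m}\ge q$, so that $h(k)=r^T(q/r)^k-q^k$.
The first term is nonincreasing and equals $q^T$ at $k=T$. Hence $h$ is strictly
decreasing, $h(T)=0$, and $h(K)\ge q^T-q^K$.

\emph{(ii)} Let $u_k=\Phi^k(\theta_{T-k})$ be the noiseless output of a rewind
of depth $k$. Then $U$ outputs $u_K$ plus noise, and $A(\D')$ outputs
$u_T=\Phi^T(\theta_0)$ plus noise. The points $u_k$ and $u_{k+1}$ are the images
of $\theta_{T-k}$ and $\Phi(\theta_{T-k-1})$ under the $q^k$-Lipschitz map
$\Phi^k$. By \eqref{eq:step},
\begin{equation}\label{eq:fan}
\norm{u_K-u_T}\le\sum_{k=K}^{T-1}\norm{u_k-u_{k+1}}
\le\sum_{k=K}^{T-1}\eta b\,q^k=\frac bL\,(q^T-q^K)\le\frac bL\,h(K).
\end{equation}
Lemma~\ref{lem:gauss} now gives both claims.

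\emph{(iii)} Integrating $\nabla f$ along the segment from $x$ to $y$ and using
$L\le1/\eta$, we get
\begin{equation}\label{eq:descent}
f(y)-f(x)\le\langle\nabla f(x),y-x\rangle+\frac{\norm{y-x}^2}{2\eta}
=\frac{\norm{y-\Phi(x)}^2}{2\eta}-\frac\eta2\norm{\nabla f(x)}^2 .
\end{equation}
Sum this over the $T$ steps $x\to y$ of the path
$\theta_0,\dots,\theta_{T-K}=\theta''_0,\dots,\theta''_K$. The left sides add up
to at least $-B$. The quantity $\norm{y-\Phi(x)}$ is at most $\eta b$ on the
first $T-K$ steps, by \eqref{eq:step}, and is zero on the others. Therefore
\[
\sum_{t=0}^{T-K-1}\norm{\nabla f(\theta_t)}^2
+\sum_{t=0}^{K-1}\norm{\nabla f(\theta''_t)}^2\le\frac{2B}{\eta}+(T-K)b^2 .
\]
Adding $\E\norm{\nabla f(\tilde\theta'')}^2\le G^2$ and dividing by $T$ gives
\eqref{eq:utility}. Finally, the second factor in \eqref{eq:weak} equals
$\frac1T+\frac{m}{n-m}\cdot\frac{T-K}{T}$, and
$\frac{m^2}{n^2}\le\frac{m}{n-m}$. This proves \eqref{eq:weak}.
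\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}
\label{app:gauss}

\begin{proof}
There is nothing to prove if $\delta\ge1$ or $x=y$. Otherwise $\sigma>0$ and
$c^2>2\log1.25>0.4$. Put $s=\norm{x-y}/\sigma\le\epsilon/c$ and
$\lambda=c^2/\epsilon>0.4$. With $p_X,p_Y$ the two densities,
\[
V:=\log\frac{p_X(X)}{p_Y(X)}-\epsilon
=\frac{\langle X-x,\,x-y\rangle}{\sigma^2}+\frac{s^2}{2}-\epsilon
\ \sim\ \mathcal N\Big(\frac{s^2}{2}-\epsilon,\ s^2\Big),
\]
and so
\[
\E e^{\lambda V}
=\exp\Big(\frac{\lambda s^2}{2}-\lambda\epsilon+\frac{\lambda^2s^2}{2}\Big)
\le\exp\Big(\frac\epsilon2-c^2+\frac{c^2}{2}\Big)
\le\frac{\sqrt e}{1.25}\,\delta<1.4\,\delta .
\]
A minimum is at most a weighted average, so every real $v$ satisfies
\[
1-e^{-v}\le\min\{1,v\}\le\frac{1+\lambda v}{1+\lambda}
\le\frac{e^{\lambda v}}{1+\lambda}.
\]
The right side is positive. Hence, for every measurable $S$,
\[
\Prob[X\in S]-e^\epsilon\Prob[Y\in S]
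=\E\big[\mathbf 1_S(X)\,(1-e^{-V})\big]
\le\frac{\E e^{\lambda V}}{1+\lambda}<\delta .
\]
The hypothesis is symmetric in $x$ and $y$, which gives the other inequality.
\end{proof}

\section{Limitations}
\label{app:limitations}

First, the constant in \eqref{eq:original} cannot depend on $\eta$, $G$ and $L$
alone. Take $d=1$, $m=1$ and $f_z(\theta)=G\theta/2$ for every $z$. All
hypotheses on the losses hold, and $\Gamma=(T+1)G^2/(4T)$. Fix $T$ and $K$ and
let $n\to\infty$. The noise level \eqref{eq:sigma} tends to zero, so the
expression inside $O(\cdot)$ tends to $1/T$. The constant would have to be at
least $(T+1)G^2/4$ for every $T$, which is impossible. We therefore read
\eqref{eq:original} as its original proof does, with the loss decrease among the
hidden quantities.

Second, the noisy output has weight $1/T$ in $\Gamma$. This is why the bound
$G^2$ suffices for that term. It also means that a small value of $\Gamma$, here
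as in \cite{r2d}, describes the path as a whole and does not imply that the
released point is nearly stationary.

Third, the certified noise level still grows exponentially with $T$ when the
other parameters are fixed. Like the original theorem, ours concerns full
gradients and an exact checkpoint.

\section{Additional Discussion of Related Work}
\label{app:comparison}

\textbf{The original proof.} For privacy, \cite{r2d} derives and solves a
recursion between the training and retraining iterates, runs a second recursion
between the unlearning and retraining iterates, and differentiates the resulting
function $h$. Here \eqref{eq:step} and \eqref{eq:fan} replace both recursions,
and the monotonicity of $h$ is read off from its formula.

For utility, \cite{r2d} splits the training gradient into retained and deleted
parts and estimates the resulting terms separately, which is the source of the
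condition $\eta\le n/(2(n-m)L)$. It then adds a second descent estimate for the
unlearning phase. Inequality \eqref{eq:descent} covers both phases at once. The
last step in \cite{r2d} expands $\E\norm{\nabla f_{\D'}(\theta''_K+\xi)}^2$ as
though $\xi$ were added to the gradient rather than to its argument. That
expansion does not hold for general losses, and the gradient bound makes it
unnecessary.

\textbf{The stochastic sequel.} The projected SGD theorem of \cite{sgd} does not
contain Theorem~\ref{thm:main}. It passes through Markov's inequality, and so
certifies $(\epsilon,2\delta)$ unlearning with an additional factor $1/\delta$
in the noise. Its method can, however, be specialized to full gradients, where
the coupling and Markov's inequality drop out. This is the shortest earlier
route to the certificate that we know. It tracks the distance to the retraining
trajectory through a disturbed phase, solves for that distance at the
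checkpoint, propagates it through an undisturbed phase, and cites the Gaussian
mechanism.

Unrolling that argument produces the same geometric sum as \eqref{eq:fan}.
Indexing by depth obtains the sum directly from the triangle inequality, without
the intermediate retraining iterates, the recursion or the division into phases.
The same estimate \eqref{eq:step} then supplies the utility half of the theorem,
which the projected SGD theorem does not address.

\end{document}
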